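# Approximability of Spectral Incomplete Multiple Kernel Clustering for Three Views and for Exchangeable Missing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—One-stage methods for incomplete multiple kernel clustering choose the missing kernel entries and an orthonormal partition matrix together. We ask when their residual can be minimized within a polynomial factor, for given kernel weights and with the number of clusters $k$ part of the input. For three views we classify every family of missing patterns. If complete samples and all three two-view patterns are allowed, approximation within any polynomial factor is NP-hard. If any one of these four patterns is excluded, there is an $O(k)$-approximation. For any number of views we classify the exchangeable families, which restrict only how many views a sample has. They admit factor 2 if every sample has one view or all views, and factor $O(k)$ for three views without complete samples. All other exchangeable families are NP-hard to approximate within any polynomial factor. The algorithms run in polynomial time in real arithmetic with exact eigendecompositions. For three views and unit-diagonal completions, the hardness extends to the gap between the max-min-max kernel alignment and perfect alignment.

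**Index Terms**—multiple kernel clustering, incomplete views, low-rank approximation, hardness of approximation

## 1 Introduction

When all kernels are complete and their weights are given, the best relaxed partition matrix consists of the leading eigenvectors of the combined kernel. Missing views remove this closed form. One-stage methods, such as MKKM-IK [2] and Liu's incomplete multiple kernel alignment [1], alternate between imputing the kernels and updating the partition. They perform well in experiments, but their output is not known to be near the global optimum. Liu [1] notes that even the convergence of his scheme is unproved, and lists a better solver as future work.

This paper studies what a solver can achieve. The answer depends on which combinations of views occur, and it is not governed by how much data is missing. Consider three views. If every sample lacks a view, the optimal residual can be approximated within a factor $O(k)$. If fully observed samples are allowed as well, no polynomial factor is possible unless P = NP. Excluding any one of the two-view patterns restores the factor $O(k)$.

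We also classify, for any number of views, all pattern families that treat the views symmetrically. The protocol used to generate missing views in [1] can produce every nonempty pattern. Its family therefore admits factor 2 for two views and is inapproximable, in the worst case, for three or more.

The algorithms need no distributional, incoherence or eigengap assumption, and their partition matrix has exactly $k$ columns. The three-view algorithms turn the missing blocks into zero blocks of a matrix of rank $2k$. The hardness proof hides a matrix equation in two views, so that only complete samples can test it.

Section 2 recalls the objectives and earlier results. Section 3 states the theorems and develops the algorithms. Section 4 proves the lower bounds, and Section 5 lists what is left open.

## 2 Related Work

There are $n$ samples and $m$ views. View $p$ is observed on the samples $\mathbf s_p$, where its kernel matrix is $K_p^{(oo)}$. A *completion* is an $n\times n$ matrix $K_p\succeq0$ with $K_p(\mathbf s_p,\mathbf s_p)=K_p^{(oo)}$. For $\gamma$ in the simplex $\Delta$, put $K_\gamma=\sum_p\gamma_p^2K_p$. Throughout, $H\in\mathbb R^{n\times k}$ satisfies $H^\top H=I_k$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.

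### 2.1 MKKM-IK

For given positive weights, joint imputation and clustering in MKKM-IK [2] is the problem

$$\mathrm{OPT}=\inf_{\{K_p\},\,H}\ \mathrm{Tr}(K_\gamma)-\langle K_\gamma,HH^\top\rangle .\tag{1}$$

This is the problem we classify. MKKM-IK also minimizes over $\gamma$. That minimum is within a factor $m$ of the smallest single-view residual, so it can be approximated by ignoring all views but one. We keep $\gamma$ fixed so that every view counts.

### 2.2 Incomplete Multiple Kernel Alignment

Building on SimpleMKKM [3], Liu [1] proposes the criterion

$$\max_{\{K_p\}}\ \min_{\gamma\in\Delta}\ \max_H\ \langle K_\gamma,HH^\top\rangle .\tag{2}$$

The completions must be restricted to keep (2) bounded. In [1] this is done by an orthogonal parameterization, which we do not analyze. We instead require unit diagonals, the normalization that [1] applies to the observed kernels.

### 2.3 Low-Rank Approximation with Missing Entries

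Problem (1) is low-rank approximation with a binary mask that has at most $m$ distinct columns (Lemma 1). Masked approximation is NP-hard already for rank one [4], and matrix completion is hard as well [5], [6]. The masks in those reductions become more complex as the instance grows.

For masks with $m$ distinct columns, Razenshteyn, Song and Woodruff [7] obtain a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(mk/\varepsilon)}\mathrm{poly}(n)$. The polynomial-time methods of Musco, Musco and Woodruff [8] and of Woodruff and Yasuda [9] relax the rank constraint. The authors of [8] ask which property of a mask determines its difficulty. Our results show that the dependence on $k$ in [7] cannot be polynomial unless P = NP, even for $m=3$ and any polynomial factor. Exact minimal-rank completion of block patterns is studied in [10], [11].

Three tools below come from earlier work. The compression step follows the analysis of the truncated higher-order SVD [12]. The matrix (5) is the usual skew form of Strassen's equations for tensors [13]. Lemma 3 is a real, one-sided analogue of the theorem of Li and Sze on higher-rank numerical ranges [14], and we give a constructive proof of it.

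## 3 Joint Imputation and Clustering with Guarantees

### 3.1 The Formulation and Main Results

The *pattern* of a sample is its nonempty set of observed views. We fix $m$ and a family $\mathcal P$ of patterns, and consider (1) on the instances whose patterns all belong to $\mathcal P$. The number $k$ is part of the input.

An *$\alpha$-approximation* receives $\eta>0$ and returns completions and a matrix $H$ with residual at most $\alpha\,\mathrm{OPT}+\eta$. The additive term is needed because the infimum may not be attained. The running time is polynomial in $n$ and $\log(2+\sum_p\mathrm{Tr}K_p^{(oo)}/\eta)$.

For the algorithms we count real arithmetic operations and treat eigendecompositions and SVDs as exact. A "generic" perturbation may be drawn at random, and then succeeds with probability one. The hardness results are in the standard Turing model.

**Theorem 1 (three views).** *Let $m=3$ and $\mathcal Q=\{\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}\}$.*

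*(a) If $\mathcal Q\not\subseteq\mathcal P$, then (1) has an $O(k)$-approximation.*

*(b) If $\mathcal Q\subseteq\mathcal P$, then for every constant $c$ it is NP-hard to approximate $\mathrm{OPT}$ within $n^c$. This holds for uniform weights and polynomially bounded integer kernels. For integer inputs of bit length $\ell$, the factor $2^{\ell^{1-\varepsilon}}$ is NP-hard for every $\varepsilon>0$.*

**Theorem 2 (exchangeable families).** *Let $\mathcal P=\{S\subseteq\{1,\dots,m\}:|S|\in T\}$, where $T\subseteq\{1,\dots,m\}$.*

*(a) If $T\subseteq\{1,m\}$, then (1) has a 2-approximation.*

*(b) If $m=3$ and $T\subseteq\{1,2\}$, then (1) has an $O(k)$-approximation.*

*(c) In all other cases, the hardness statements of Theorem 1(b) hold.*

With three unit-diagonal kernels, uniform weights show that the value of (2) is at most $n/3$.

**Theorem 3 (max-min-max alignment).** *Let $m=3$ and $\mathcal Q\subseteq\mathcal P$. Let $\mathcal A$ be the value of (2) over unit-diagonal completions of rational unit-diagonal kernels. For every constant $c$, it is NP-hard to approximate $n/3-\mathcal A$ within $n^c$.*

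We first remove the kernels from (1). Choose $\Phi_p$ with $\Phi_p\Phi_p^\top=\gamma_p^2K_p^{(oo)}$.

**Lemma 1.** *We have*

$$\mathrm{OPT}=\inf_{U\in\mathbb R^{n\times k},\,\{V_p\}}\ \sum_p\|\Phi_p-U(\mathbf s_p,:)V_p\|_F^2 .\tag{3}$$

*Every solution of (3) yields a solution of (1) of no larger cost.*

*Proof.* Write a completion as $\gamma_p^2K_p=FF^\top$. After padding and rotating the columns of $F$, we have $F(\mathbf s_p,:)=[\Phi_p,0]$. The contribution of view $p$ to (1) is $\|F-HH^\top F\|_F^2$. This is at least $\|\Phi_p-H(\mathbf s_p,:)V_p\|_F^2$, where $V_p$ consists of the leading columns of $H^\top F$.

Conversely, given $U$ and $\{V_p\}$, choose $H$ whose range contains that of $U$. Let $F$ equal $\Phi_p$ on $\mathbf s_p$ and $UV_p$ elsewhere. Then $FF^\top/\gamma_p^2$ is a completion, and $\|F-HH^\top F\|_F\le\|F-UV_p\|_F$. ∎

### 3.2 The Proposed Optimization

#### 3.2.1 Compressing the instance

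An instance is a *core* if each view has $k$ columns, no sample has only one view, and each occurring pattern has exactly $k$ rows.

**Lemma 2.** *One can compute a core, with the same patterns of size at least two, whose optimum is at most $\mathrm{OPT}$. For any $\eta>0$, a core solution of cost $c$ lifts to a solution of cost at most $c+2\,\mathrm{OPT}+\eta$.*

*Proof.* Adding zero rows or zero columns does not change the optimum, so we pad whenever needed. There are three steps.

First replace each $\Phi_p$ by $\Phi_pQ_p$, where $Q_p$ holds its top $k$ right singular vectors. The map $V_p\mapsto V_pQ_p$ shows that the optimum does not increase. Lifting by $V_p\mapsto V_pQ_p^\top$ adds exactly the sum of the discarded squared singular values. The $\Phi_p$ are disjoint, fully observed submatrices, so this sum is at most $\mathrm{OPT}$ by the Eckart–Young theorem.

Next delete the single-view samples. To restore them, perturb each $k\times k$ factor $V_p$ to be invertible and fit these samples exactly. The extra cost can be made smaller than $\eta$.

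Finally compress the rows of each pattern to $k$ rows, using their top left singular vectors. This is the transpose of the first step, and lifting again adds at most $\mathrm{OPT}$. ∎

If only one pattern has size at least two, the core has $k$ rows and can be fitted exactly. This proves Theorem 2(a).

#### 3.2.2 Low-rank approximation with zero blocks

**Lemma 3.** *Let $h_1,h_2$ be quadratic forms on $\mathbb R^d$, and let $\zeta>0$. Suppose that for each $t\in[0,1]$ the form $th_1+(1-t)h_2$ is at most $-\zeta^2|z|^2$ on some subspace of dimension $\kappa$. Then one can compute a subspace of dimension $\kappa$ on which both forms are negative definite.*

*Proof.* Add to each form a generic positive definite form of norm less than $\zeta^2$. It suffices to treat the new forms. Each of their convex combinations still has at least $\kappa$ negative eigenvalues. Viewed as matrices, $h_2$ is invertible and $h_2^{-1}h_1$ has distinct eigenvalues. Hence $\mathbb R^d$ splits into real eigenlines and planes belonging to conjugate eigenvalues. These pieces are mutually orthogonal for both forms.

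Consider a plane with eigenvector $v$ and nonreal eigenvalue $\lambda$. Nondegeneracy gives $g=v^\top h_2v\ne0$. At $z=cv+\bar c\bar v$ we have

$$(h_1(z),h_2(z))=2\big(\mathrm{Re}(\lambda c^2g),\ \mathrm{Re}(c^2g)\big),$$

which takes every value in $\mathbb R^2$. So the plane contains a vector negative for both forms, and each convex combination has at most one negative eigenvalue on it.

For an eigenline spanned by $v_i$, put $f_i(t)=th_1(v_i)+(1-t)h_2(v_i)$. The set of $t\in[0,1]$ with $f_i(t)<0$ is empty, or it is $[0,1]$, $[0,t_i)$ or $(t_i,1]$. In the last three cases call the line *full*, *left* or *right*.

Join a left line $i$ to a right line $j$ if $t_j<t_i$. Their slopes have opposite signs, so some combination $\theta f_i+(1-\theta)f_j$ with $0<\theta<1$ is constant. The constant is negative, as evaluation in $(t_j,t_i)$ shows. Thus $\sqrt\theta\,v_i+\sqrt{1-\theta}\,v_j$ is negative for both forms.

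Take one vector negative for both forms from each plane, each full line and each edge of a maximum matching. By orthogonality, both forms are negative definite on their span.

It remains to count these vectors. By König's theorem there is a vertex cover of the same size as the matching. Uncovered left lines $i$ and uncovered right lines $j$ satisfy $t_i\le t_j$. Hence at some $t\in[0,1]$ no uncovered left or right line is negative. Counting negative eigenvalues at this $t$ shows that we have taken at least $\kappa$ vectors. ∎

**Lemma 4.** *Let $Y$ be a $2\times2$ block matrix and let $0<\zeta\le\delta$. Suppose there are matrices $L',L''$ of rank at most $r$, each within $\delta$ of $Y$ in operator norm, with $L'_{11}=Y_{11}$ and $L''_{22}=Y_{22}$. From $Y,r,\delta,\zeta$ one can compute $L$ of rank at most $r$ such that*

$$\|L-Y\|\le3\delta,\qquad \|L_{11}-Y_{11}\|\le\zeta,\qquad\|L_{22}-Y_{22}\|\le\zeta .$$

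*Proof.* Let $Y$ have $d>r$ columns, since otherwise $L=Y$ works. Denote its block rows by $Y_1,Y_2$. For $z=(z_1,z_2)$ put

$$\begin{aligned}h_1(z)&=|Y_1z|^2-\zeta^2|z_1|^2-4\delta^2|z_2|^2,\\ h_2(z)&=|Y_2z|^2-4\delta^2|z_1|^2-\zeta^2|z_2|^2 .\end{aligned}\tag{4}$$

On $\ker L'$ we have $|Y_1z|\le\delta|z_2|$ and $|Y_2z|\le\delta|z|$. For $t\ge\frac12$ this gives

$$th_1+(1-t)h_2\le-\big(t\zeta^2+3(1-t)\delta^2\big)|z_1|^2-(4t-1)\delta^2|z_2|^2\le-\zeta^2|z|^2 .$$

For $t\le\frac12$, the bound $-\zeta^2|z|^2$ holds on $\ker L''$ by symmetry. Lemma 3 gives a subspace $\mathcal N$ of dimension $d-r$ on which both forms are negative.

On $\mathcal N$ we therefore have $Y_1z=T_1(\zeta z_1,2\delta z_2)$ and $Y_2z=T_2(2\delta z_1,\zeta z_2)$ for linear contractions $T_1,T_2$. Extend them by zero on the orthogonal complements of their domains. Let $L$ have the block rows

$$Y_1-T_1\,\mathrm{diag}(\zeta I,2\delta I),\qquad Y_2-T_2\,\mathrm{diag}(2\delta I,\zeta I).$$

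Then $L$ vanishes on $\mathcal N$, so its rank is at most $r$. The diagonal blocks have changed by at most $\zeta$, and the off-diagonal blocks by at most $2\delta$. ∎

**Lemma 5.** *Let $Y$ have at most three designated zero blocks, in pairwise disjoint rows and pairwise disjoint columns. Suppose some $L^*$ of rank at most $r$ vanishes on these blocks and satisfies $\|L^*-Y\|\le\delta$. From $Y,r,\delta$ one can compute $L$ of rank at most $r$ that vanishes on these blocks and satisfies $\|L-Y\|=O(\delta)$.*

*Proof.* Let $L^{(0)}$ be the rank-$r$ truncated SVD of $Y$. It is within $e_0=\delta$ of $Y$.

Suppose $\|L^{(i-1)}-Y\|\le e_{i-1}$. Form $Y^{(i)}$ by setting the $i$-th designated block of $L^{(i-1)}$ to zero. Then $Y^{(i)}$ is within $e_{i-1}$ of $L^{(i-1)}$, within $2e_{i-1}$ of $Y$, and within $3e_{i-1}$ of $L^*$.

Apply Lemma 4 to $Y^{(i)}$, with the $i$-th block in position $(1,1)$. Its hypothesis holds with $L'=L^*$, $L''=L^{(i-1)}$ and distance $3e_{i-1}$. The output $L^{(i)}$ is within $e_i=11e_{i-1}$ of $Y$. The other designated blocks lie in position $(2,2)$, so they move by at most $\zeta$. After the last round, each designated block has norm at most $3\zeta$.

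To make these blocks exactly zero, factor the result as $AB$ with inner dimension $r$, $\|A\|\le1$ and $\|B\|\le\|Y\|+O(\delta)$. The $i$-th block is $A_iB_i$, for a row block $A_i$ and a column block $B_i$. Let $\Pi_i$ project onto the right singular vectors of $A_i$ with singular value above $\sqrt\zeta$. Replace $A_i$ by $A_i\Pi_i$ and $B_i$ by $(I-\Pi_i)B_i$. Their product becomes zero, and they change by at most $\sqrt\zeta$ and $3\sqrt\zeta$ respectively. Choose $\zeta$ so small that $AB$ changes by at most $\delta$. ∎

We will also use the following observation.

**(∗)** *If $A\in\mathbb R^{k\times2k}$ and $B\in\mathbb R^{2k\times k}$ satisfy $AB=0$, there is a $k$-dimensional subspace $E$ with $\mathrm{range}\,B\subseteq E\subseteq\ker A$. Replacing $(A,B,E)$ by $(AR^{-1},RB,RE)$, for a generic $R$ arbitrarily close to $I$, puts $E$ in general position.*

In the next two subsections the instance is a three-view core, and $\delta^2$ exceeds its optimum. Allowed patterns that do not occur are given zero rows.

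#### 3.2.3 Solving the case without complete samples

Let group $i$ consist of the rows that lack view $i$. Let $M_{ip}$ be its $k\times k$ block in view $p\neq i$. Put

$$Y=\begin{pmatrix}0&M_{12}&-M_{13}\\-M_{21}&0&M_{23}\\M_{31}&-M_{32}&0\end{pmatrix}.\tag{5}$$

The sign in position $(i,p)$, including the zero on the diagonal, equals $a_i^\top b_p$ for the vectors

$$a_1=(0,1),\quad a_2=(-1,0),\quad a_3=(1,-1),\qquad b_1=(1,0),\quad b_2=(0,1),\quad b_3=(-1,-1).$$

Factors $U_i,V_p$ give a matrix with blocks $(a_i^\top\otimes U_i)(b_p\otimes V_p)$. This matrix has rank at most $2k$ and zero diagonal blocks. Its squared Frobenius distance from $Y$ is exactly the cost of the factors. So Lemma 5 applies, and it gives $L$ of rank at most $2k$ with zero diagonal blocks and $\|L-Y\|=O(\delta)$.

Factor the blocks of $L$ as $L_{ip}=A_iB_p$ with inner dimension $2k$. Apply (∗) to each pair $(A_i,B_i)$, changing $L$ by at most $\delta$. The resulting subspaces $E_1,E_2,E_3$ are pairwise complementary. Thus $E_3$ is the graph of an isomorphism $E_1\to E_2$, and in a suitable basis of $\mathbb R^{2k}$ we have $E_p=b_p\otimes\mathbb R^k$ for all $p$.

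In this basis $B_p=b_p\otimes V_p$ and $A_i=a_i^\top\otimes U_i$ for some $k\times k$ matrices $U_i,V_p$. The cost of these factors is

$$\|L-Y\|_F^2\le3k\|L-Y\|^2=O(k\delta^2).$$

#### 3.2.4 Solving the case with an excluded pair

By symmetry, the patterns are $a=\{1,2\}$, $b=\{1,2,3\}$ and $c=\{2,3\}$. The seven observed blocks form two squares that share $M_{b2}$:

$$S_1=\begin{pmatrix}M_{a1}&M_{a2}\\M_{b1}&M_{b2}\end{pmatrix},\qquad S_2=\begin{pmatrix}M_{b2}&M_{b3}\\M_{c2}&M_{c3}\end{pmatrix}.$$

Put $Y_1=\mathrm{diag}(S_1,0)$, $Y_2=\mathrm{diag}(0,-S_2)$ and $Y=Y_1+Y_2$. For $J=(0,I_k,I_k,0)^\top$ we have $J^\top YJ=0$.

The same construction, applied to a solution of cost below $\delta^2$, gives $L^*$ of rank at most $2k$ with $J^\top L^*J=0$ and $\|L^*-Y\|\le\delta$. It also shows that $\sigma_{k+1}(Y_1),\sigma_{k+1}(Y_2)\le\delta$. Apply Lemma 5 in an orthonormal basis that begins with the columns of $J/\sqrt2$. We obtain $L=Y+E$ with

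$$\mathrm{rank}\,L\le2k,\qquad J^\top LJ=0,\qquad\|E\|\le\delta_1,$$

where $\delta\le\delta_1=O(\delta)$.

We next split $L$ into two matrices of rank at most $k$. Let $P\Sigma Q^\top$ be the part of the SVD of $Y_1$ with singular values above $2\delta_1$. Its rank $j$ is at most $k$. Since $Y_1$ and $Y_2$ occupy disjoint rows and columns, $YQ=P\Sigma$ and $P^\top Y=\Sigma Q^\top$. The matrix $W=P^\top LQ=\Sigma+P^\top EQ$ satisfies $\|W^{-1}\|\le1/\delta_1$, and

$$LQ=PW+(I-PP^\top)EQ,\qquad P^\top L=WQ^\top+P^\top E(I-QQ^\top).$$

Multiplying out gives

$$L_0:=LQW^{-1}P^\top L=P\Sigma Q^\top+O(\delta)=Y_1+O(\delta).$$

The Schur complement $L-L_0$ has rank at most $2k-j$ and equals $Y_2+O(\delta)$. Let $L_2$ be its rank-$k$ truncated SVD, and put $L_1=L-L_2$. The discarded part $L-L_0-L_2$ has norm $O(\delta)$ and rank at most $k-j$. Hence

$$L=L_1+L_2,\qquad \mathrm{rank}\,L_i\le k,\qquad \|L_i-Y_i\|=O(\delta).$$

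In each of $L_1$ and $-L_2$, merge the two middle block rows by adding them, and do the same with the two middle block columns. Keep the upper left $2\times2$ blocks of the first result and the lower right $2\times2$ blocks of the second. Factoring these with inner dimension $k$ gives

$$\binom{U_a}{U_b}(V_1,\,V_2)=S_1+O(\delta),\qquad\binom{U_b'}{U_c'}(V_2',\,V_3')=S_2+O(\delta).$$

The identity $J^\top LJ=0$ says exactly that $U_bV_2=U_b'V_2'$.

Apply (∗) to $A=(U_b,-U_b')$ and $B=\binom{V_2}{V_2'}$. After an arbitrarily small change, the subspace between them is the graph of an invertible matrix $T$. Then $V_2'=TV_2$ and $U_b=U_b'T$. The row factors $U_a,U_b,U_c'T$ and the column factors $V_1,V_2,T^{-1}V_3'$ now fit all seven blocks within $O(\delta)$ in operator norm. Their cost is $O(k\delta^2)$.

**Algorithm 1** Three views with one pattern of $\mathcal Q$ excluded

```
1: Input: observed kernels, weights, k and η.
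2: Compute the core of Lemma 2.
3: Set δ² to a small constant multiple of η/k.
4: repeat
5:     Double δ.
6:     Run Section 3.2.3 or 3.2.4, skipping this δ if a step fails.
7: until δ² exceeds the squared Frobenius norm of the core.
8: Lift the cheapest factors found, by Lemmas 2 and 1.
9: Output: H and the completed kernels.
```

*Proof of Theorem 1(a).* Consider the first trial in which $\delta^2$ exceeds the optimum of the core. In this trial $\delta^2\le4\,\mathrm{OPT}+O(\eta/k)$, and the factors found have cost $O(k\delta^2)$. Use Lemma 2 with $\eta/2$, and take the constant in line 3 small enough. The final residual is then at most $O(k)\,\mathrm{OPT}+\eta$. ∎

Theorem 2(b) is a special case.

### 3.3 Discussion and Extension

*Computational complexity:* Forming the core takes a constant number of SVDs. Each trial then uses a constant number of matrix decompositions and bipartite matchings of size $O(k)$. The factor $k$ in the guarantee arises only in passing from the operator norm to the Frobenius norm.

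*Monotone missingness:* If $\mathbf s_1\supseteq\dots\supseteq\mathbf s_m$, compression alone gives an $m$-approximation. Only the complete samples observe view $m$. Compress them to $k$ rows, at a cost of at most $\mathrm{OPT}$, then delete view $m$ and recurse. To restore the view, perturb the $k\times k$ factor of these rows to be invertible and fit $V_m$ exactly. The last remaining view is solved by an SVD.

## 4 The Hardness Analysis

We reduce from positive one-in-three satisfiability, which is NP-complete [15]. After adding unused variables or repeating clauses, an instance is a matrix $A\in\{0,1\}^{N\times N}$ with three ones in each column. It is satisfiable if some $x\in\{\pm1\}^N$ has $x^\top A=-\mathbf 1^\top$.

### 4.1 A Block-Diagonal Matrix Equation

Call $X\in\mathbb R^{6N\times38N}$ *block diagonal* if $X=\mathrm{diag}(X_1,X_2,Z_1,\dots,Z_4)$, with $X_i\in\mathbb R^{N\times N}$ and $Z_j\in\mathbb R^{N\times9N}$.

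**Lemma 6.** *From $A$ one can construct integer matrices $P,C,Y$, of sizes $38N\times16N$, $6N\times16N$ and $4N\times16N$ and with entries bounded by $N$, that have the following properties.*

*(a) If $A$ is satisfiable, then $U(XP+C)=Y$ for some $U$ and some block-diagonal $X$, both of norm $N^{O(1)}$.*

*(b) There is an absolute constant $c_0$ such that $A$ is satisfiable whenever some $U$, some block-diagonal $X$ and some $R\ge N$ satisfy $\|U\|,\|X\|\le R$ and $\|U(XP+C)-Y\|\le R^{-c_0}$.*

*Proof.* Let $D=\mathrm{diag}(1,\dots,N)$. For a row vector $u=(u_1,u_2)\in\mathbb R^{2N}$ define four linear maps, each with an $N\times3N$ target:

$$\begin{aligned}
o_1(u)&=(u_1,\ u_2,\ u_1X_1-u_2X_2), & Y_1&=(I,I,0),\\
o_2(u)&=(u_1,\ u_2,\ u_1X_1-u_2X_2D), & Y_2&=(D,I,0),\\
o_3(u)&=(u_1,\ u_1X_1-u_2,\ u_2X_2), & Y_3&=(I,0,I),\\
o_4(u)&=(u_1,\ u_2,\ u_1X_1A), & Y_4&=(\mathbf 1\mathbf 1^\top,0,-\mathbf 1\mathbf 1^\top).
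\end{aligned}$$

These maps act on matrices row by row. Let $E_j\in\mathbb R^{9N\times12N}$ insert zeros as the $j$-th of four groups of $3N$ coordinates. For $t=(t_1,\dots,t_4)\in\mathbb R^{4N}$, define $P$ and $C$ by the identity

$$(u,t)(XP+C)=\Big(t,\ \big(o_1(u),\dots,o_4(u)\big)+\sum_jt_jZ_jE_j\Big).$$

This is possible because the right side is a fixed linear function of $(u,t)$ and $(u,t)X$. Put $Y=(I_{4N},\ \mathrm{diag}(Y_1,\dots,Y_4))$.

(a) Take $X_1=X_2=\mathrm{diag}(x)$ and

$$U_1=(I,I),\quad U_2=(D,I),\quad U_3=(I,X_1),\quad U_4=(\mathbf 1\mathbf 1^\top,0).$$

Then $o_j(U_j)=Y_j$. Let the $u$-part of $U$ be the stack of the $U_j$, and let its $t$-part be $I_{4N}$. Setting $Z_j=-(o_i(U_j))_{i\ne j}$ cancels the three unwanted groups in block row $j$.

(b) Let $\epsilon$ be the error, and write $\approx$ for equality up to $\epsilon R^{O(1)}$. The $t$-part of $U$ is $\approx I$, and $Z_j$ does not contribute to group $j$. So the $u$-part $U_j$ of block row $j$ satisfies $o_j(U_j)\approx Y_j$. These four relations give

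$$X_1\approx X_2,\qquad DX_1\approx X_2D,\qquad X_1X_2\approx I,\qquad\mathbf 1^\top X_1A\approx-\mathbf 1^\top .$$

By the first two, the off-diagonal entries of $X_1$ are $\approx0$. By the third, $X_1\approx\mathrm{diag}(x)$ for some $x\in\{\pm1\}^N$. By the fourth, the integer vector $x^\top A+\mathbf 1^\top$ is $\approx0$. For large $c_0$ it must vanish. ∎

### 4.2 Encoding the Equation with Missing Views

We construct an instance of (3) with integer matrices $\Phi_p$. The kernels $\Phi_p\Phi_p^\top$ with uniform weights give the same optimum up to the factor $m^{-2}$.

Set $k=60N$. Write a row vector in $\mathbb R^k$ as $u=(a,b,c)$, with parts of lengths $6N$, $38N$ and $16N$. Split $b=(b_1,\dots,b_6)$ according to the column blocks of $X$. Define

$$uG_1=aX-b,\qquad uG_2=(a,\ b,\ c+bP+aC),\qquad uG_3=(a,b,c).\tag{6}$$

The matrices $G_2$ and $G_3=I$ do not depend on $X$. They and their inverses have norm $N^{O(1)}$. The coordinate $c$ acts as a one-time pad: the last parts of views 2 and 3 determine $bP+aC$ together, but neither does alone.

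Every row and column receives an integer *level*. The column levels are as follows.

- All columns of view 1 have level 40.
- In view 2, the first part has level 20, $b_j$ has level $j$, and the last part has level 40.
- In view 3, the first part has level 20, $b_j$ has level $-j$, and the last part has level 40.

Table 1 lists the rows. There, $I'$ denotes the last $54N$ rows of $I_k$, so $I'G_1$ does not depend on $X$. The groups $\mathsf R_3$ and $\mathsf R_4$ each have six blocks of $N$ rows.

TABLE 1: The unscaled instance. A dash marks a missing view.

| Group | Row level | View 1 | View 2 | View 3 | Intended row factor |
|---|---|---|---|---|---|
| $\mathsf R_1$ | $100$ | – | $G_2$ | $I_k$ | $I_k$ |
| $\mathsf R_2$ | $100$ | $I'G_1$ | – | $I'$ | $I'$ |
| $\mathsf R_3$ | $-i$ on block $i$ | $0$ | $(I,0,0)$ | – | $(I,X,-XP-C)$ |
| $\mathsf R_4$ | $i$ on block $i$ | $0$ | – | $(I,0,0)$ | $(I,X,0)$ |
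| $\mathsf R_5$ | $-20$ | $0$ | $(0,0,Y)$ | $0$ | $(U,UX,0)$ |

The level of an entry is the sum of its row and column levels. For an integer $\tau\ge2$, the actual instance is obtained by multiplying each entry of level $w$ by $\tau^w$. This scaling preserves rank. All nonzero entries have positive level, so the data are integers. There are $n=130N$ samples, and their patterns are exactly those of $\mathcal Q$.

**Lemma 7.** *There are an integer $\beta=N^{O(1)}$ and an absolute constant $c_1$ such that the following holds for every integer $\rho\ge8$ and $\tau=(N\rho)^{c_1}$. If $A$ is satisfiable, the optimum of (3) is at most $\beta^2$. Otherwise every solution costs more than $\rho^2\beta^2$.*

*Proof.* Suppose $A$ is satisfiable. Take $X,U$ from Lemma 6(a), the row factors in Table 1 and the column factors (6), with the corresponding scalings. They miss the data only in the following places.

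- In $\mathsf R_3$ and $\mathsf R_4$, the diagonal blocks of $X$ appear at level 0.
- In $\mathsf R_5$, the matrix $U$ appears at level 0, and $UX$ appears at negative levels.

The cost is therefore at most some $\beta^2=N^{O(1)}$ that does not depend on $\tau$.

Conversely, take a matrix of rank at most $k$ and cost at most $\rho^2\beta^2$, and undo the scaling. Write $O^*(y)$ for a quantity of norm at most $(N\rho)^{O(1)}y$, where the exponent does not depend on $c_1$. An observed entry of level $w$ now has error $O^*(\tau^{-w})$. We take $c_1$ large enough for the finitely many estimates below.

*Step 1: the rows of $\mathsf R_1$ form a basis.* Let $\hat G=(\hat G_1,\hat G_2,\hat G_3)$ be these $k$ rows of the solution. Then

$$\hat G_p=G_p+O^*(\tau^{-94}),\qquad p=2,3.\tag{7}$$

Both matrices are invertible, so every row of the solution is $u\hat G$ for a unique $u$.

Every row observes a view $p\in\{2,3\}$. All levels are at least $-26$, so the solution's entries $v$ in that row and view are $O^*(\tau^{26})$. Consequently

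$$u=vG_p^{-1}+O^*(\tau^{-68}),\qquad u=O^*(\tau^{26}).\tag{8}$$

*Step 2: view 1 has the intended form.* Let $\nu=1+\|\hat G_1\|$, and let $\hat X$ be the first $6N$ rows of $\hat G_1$. By (7), the coefficient matrix of $\mathsf R_2$ is $I'+O^*(\tau^{-94})$. Its entries in view 1 then give $I'\hat G_1=I'G_1+O^*(\tau^{-94}\nu)$. Hence every coefficient vector $u=(a,b,c)$ in (8) satisfies

$$u\hat G_1=a\hat X-b+O^*(\tau^{-68}\nu).\tag{9}$$

*Step 3: $\hat X$ is bounded and almost block diagonal.* Let $(a,b,c)$ now denote the coefficient matrix of $\mathsf R_3$ or of $\mathsf R_4$. Multiplication by $G_2^{-1}$ or $G_3^{-1}$ leaves the first two parts of a vector unchanged. So (8) gives $a=I+O^*(\tau^{-14})$ for both groups. It also shows that block $(i,j)$ of $b$ is

$$O^*(\tau^{\,i-j})\ \text{ for }\mathsf R_3,\qquad O^*(\tau^{\,j-i})\ \text{ for }\mathsf R_4.\tag{10}$$

The entries of both groups in view 1 are $O^*(\tau^{-34})$. By (9), each group satisfies $\hat X=b+O^*(\tau^{-14}\nu)$.

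Together with Step 2, this gives $\nu\le O^*(\tau^5)+O^*(\tau^{-14})\nu$, and so $\nu=O^*(\tau^5)$. Therefore $\hat X=b+O^*(\tau^{-9})$ for both groups. Combining the two bounds in (10), block $(i,j)$ of $\hat X$ is $O^*(\tau^{-|i-j|})$. Thus

$$\hat X=X_0+O^*(\tau^{-1}),$$

where $X_0$ is block diagonal and $X_0=O^*(1)$.

*Step 4: the complete samples test the equation.* Let $(a,b,c)$ be the coefficient matrix of $\mathsf R_5$. By (7)–(9), its three views give the following.

- View 3 gives $a=O^*(1)$ and $c=O^*(\tau^{-20})$.
- View 1 gives $b=a\hat X+O^*(\tau^{-20})$.
- View 2 gives $c+bP+aC=Y+O^*(\tau^{-20})$.

Hence $a(X_0P+C)=Y+O^*(\tau^{-1})$. For large $c_1$, Lemma 6(b) shows that $A$ is satisfiable. ∎

*Proof of Theorem 1(b).* Taking $\rho$ to be a sufficiently large fixed power of $n$ gives the gap $n^c$ with polynomially bounded entries. Taking $\rho=2^{N^s}$ for a fixed integer $s$ gives inputs of bit length $\ell=O(N^{s+2})$. For large $s$, the gap $\rho^2$ exceeds $2^{\ell^{1-\varepsilon}}$. ∎

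*Proof of Theorem 2(c).* Views with zero kernels do not affect the optimum. It therefore suffices to find a hard family by restricting $\mathcal P$ to a subset of the views.

Since case (a) fails, some $t\in T$ satisfies $2\le t\le m-1$. Restricting the $t$-element patterns to views $1,2,3$ produces all three pairs. If $T$ contains a number at least 3, then $\{1,2,3\}$ also arises, and Theorem 1(b) applies.

The remaining case is $2\in T\subseteq\{1,2\}$ with $m\ge4$. We modify the construction so that it uses only pairs.

- Add a view 4 that consists of copies of the columns of views 2 and 3, with the same levels.
- Let $\mathsf R_5$ observe only views 1 and 4, and move its data from views 2 and 3 to the copies.
- Add $k$ rows of level 100 with pattern $\{3,4\}$. Their data are $I_k$ in view 3 and $(G_2,G_3)$ in view 4.

If $A$ is satisfiable, the intended solution extends with the same cost. In the converse direction, view 3 shows that the new rows have coefficient matrix $I+O^*(\tau^{-94})$. Hence $\hat G_4=(G_2,G_3)+O^*(\tau^{-94})$, which is (7) for the two copies. Steps 1–4 now apply, with $\mathsf R_5$ using the copies. ∎

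### 4.3 Unit-Diagonal Kernels

*Proof of Theorem 3.* Start from the three-view instance of Lemma 7, with $\rho$ a large fixed power of $N$. The rational map

$$\sigma(y)=\frac{(2y,\ 1-|y|^2)}{1+|y|^2}$$

takes values on the unit sphere, and $\sigma(y)=(2y,1)+O(|y|^2)$ for small $y$. Let $\xi=\tau^{-c_2}$ for a large constant $c_2$. Replace each sample, with observed features $\phi_p$, by two samples with features $\sigma(\xi\phi_p)$ and $\sigma(-\xi\phi_p)$. Replace $k$ by $k+1$. The new kernels are rational and have unit diagonal.

For the analysis, rotate each pair of rows into its normalized difference and sum, and divide everything by $2\sqrt2\,\xi$. The result is within Frobenius distance 1 of an *ideal instance*. In each observed view, its difference rows are $(\phi_p,0)$ and its sum rows are $(0,\Theta)$, where $\Theta=1/(2\xi)$.

For completions and a matrix $H$, write $r_p=\mathrm{Tr}(K_p(I-HH^\top))$ and $r=r_1+r_2+r_3$.

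Suppose $A$ is satisfiable. The solution $L$ from Lemma 7 has entries of size $\tau^{O(1)}$. Impute each missing feature by $\sigma(\pm\xi y)$, where $y$ is the corresponding part of $L$. These completions have unit diagonal. After the transformation above, the completed feature matrix is within $\beta+1$ of a matrix of rank at most $k+1$. So some $H$ achieves

$$r\le8\xi^2(2\beta)^2.\tag{11}$$

Now suppose $A$ is unsatisfiable. Assume that a matrix of rank at most $k+1$ fits the ideal instance with Frobenius error at most $e=\rho\beta/2$. Consider its $k$ difference rows from $\mathsf R_1$ and one of its sum rows $g$ from $\mathsf R_5$. In each view $p\in\{2,3\}$, these rows are within $e$ of $\mathrm{diag}(M_p,\Theta)$, where $M_p$ is the scaled data of $\mathsf R_1$. The least singular value of this matrix is at least $2e$, provided $c_1$ and $c_2$ are large. The $k+1$ rows therefore form a basis of the row space.

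Let $(u,u_0)$ be the coefficients of a difference row in this basis. Let $v$ be its entries in an observed view $p\in\{2,3\}$, so that $|v|\le\tau^{O(1)}$. Then

$$|(uM_p,\ u_0\Theta)|\le|v|+e\,|(u,u_0)|\le|v|+\tfrac12|(uM_p,\ u_0\Theta)| ,$$

and hence $|u_0|\le\xi\tau^{O(1)}$.

The row $g$ is fully observed, so its norm on the original feature columns is at most $e$. Subtract $u_0g$ from each difference row and keep only those columns. For large $c_2$, this changes them by at most 1 in Frobenius norm. The result has rank at most $k$ and fits the original instance with error at most $e+1\le\rho\beta$. This contradicts Lemma 7.

So the error against the ideal instance always exceeds $e$, and the error against the transformed actual instance exceeds $e-1\ge\rho\beta/4$. By Lemma 1, all completions and all $H$ satisfy

$$r\ge8\xi^2(\rho\beta/4)^2.\tag{12}$$

It remains to pass to (2). Let $n$ now be the new number of samples, and let $r^*$ be the infimum of $r$ over unit-diagonal completions and $H$. The alignment equals $\sum_p\gamma_p^2(n-r_p)$. Choosing uniform weights gives

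$$n/3-\mathcal A\ge r^*/9 .$$

In the satisfiable case, fix the completions and $H$ from (11), for which $r\le n$. Since $\sum_p\gamma_p^2\ge1/3$, they give $\mathcal A\ge(n-r)/3$, that is, $n/3-\mathcal A\le r/3$.

By (11) and (12), the bounds on $n/3-\mathcal A$ in the two cases differ by a factor of $\rho^2/192$. This exceeds $n^c$ for a suitable choice of $\rho$. ∎

## 5 Conclusion

For given kernel weights, we have determined when joint imputation and spectral clustering can be approximated within a polynomial factor, for all three-view pattern families and for all exchangeable families. With three views, the only obstruction is the presence of complete samples together with all three pairs. The same patterns make the gap to perfect alignment inapproximable in the unit-diagonal max-min-max problem.

We have not classified the non-exchangeable families on four or more views, and we do not know whether the factor $O(k)$ can be made constant. The lower bounds are worst-case statements in which $k$ grows with $n$. Theorem 3 concerns the gap to perfect alignment and does not exclude a constant-factor approximation of the alignment value itself.
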